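# Chase-Switch: Horizon-Free Learning of Model Handoff from One Continuation per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

How many runs of a strong agent does it take to learn when a cheap agent should yield to it? An episode with $H$ checkpoints tests only one of them, so the answer appears to grow with $H$. We assume that outcomes have one-sided drift: a cheap step may do sudden harm, but in expectation it helps only gradually. For every class of $N$ handoff rules, we show that the minimax error of budgeted policy selection is the value of a deterministic set-chasing game, up to constants and a factor $\log N$ in the sample size. For first-crossing rules on $d$ cumulative diagnostics, the form used by TACIT-Switch, error $\epsilon$ requires $\widetilde\Theta(d\,\epsilon^{-3}\log N)$ continuations in the worst case, however long the horizon. No teacher, value model or reset is needed. If the diagnostics are discounted at any fixed rate, two of them already force a number of continuations linear in $H$.

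## 1 Introduction

A permanent handoff starts a task with a Cheap agent and may pass it, once, to a Strong agent. The aim is to maximize success under a cost budget. Cheap's trajectory does not reveal what a handoff would have achieved. Measuring this takes a *continuation*, a run of Strong from the checkpoint in question.

Lei and Huang (2026) avoid continuations by asking a teacher to mark plausible handoff windows. Their router, TACIT-Switch, hands off when accumulated risk crosses a task-dependent threshold. Their theorem concerns a working likelihood, and they note that the fitted score has no causal interpretation. Matos et al. (2026) take the opposite route and execute the handoff at each step of a grid. We ask how many continuations are needed to optimize true success and cost.

Existing theory covers the extremes. If one trajectory reveals the payoff of every stopping time, policy search depends only logarithmically on the horizon (Goel et al., 2017). With one payoff per episode and no structure, stopping times are separate bandit arms, and $H$ of them cost $\Theta(H/\epsilon^2)$ episodes (Li et al., 2026). General bounds for agnostic policy learning also carry polynomial horizon factors (Jia et al., 2023). For monotone functions on $H$ ordered points, Okoroafor et al. (2023) prove the sharp estimation rate $\Theta(\epsilon^{-3}\log H)$. That result covers handoff at a fixed step. Adaptive rules are harder: their order changes between episodes, it is revealed online, and recoverability need not be monotone along a trajectory.

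Our method computes a window for each rule. It forecasts that the rule may stop soon, before it does. One-sided drift then brackets the rule's value between an early version and a late version, and rules whose forecasts change together share continuations. The number of continuations is governed by how far the forecast must move. This gives three results.

1. **Every class.** A deterministic chasing game characterizes the minimax error (Theorem 1). Knowing Cheap's dynamics and resetting to arbitrary checkpoints saves at most a factor of order $\log N$.
2. **Cumulative risk.** The horizon can be replaced by $d/\epsilon$, and this is optimal up to logarithms (Theorems 3 and 4). The same construction learns during deployment (Theorem 6).
3. **Risk that can fall.** Any discounting restores linear dependence on $H$ (Theorem 4). Lei and Huang list the monotonicity of their score as a limitation. It is also what makes their class learnable at long horizons.

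Several ingredients are borrowed. Our outer loop combines exponential weights with importance-weighted brackets, following Okoroafor et al. (2023) and Auer et al. (2002). Our forecasts use the Steiner-point method for nested convex body chasing (Bubeck et al., 2020). Hiding an improvement behind a compensating slope is familiar from pricing and ordered experts (Kleinberg and Leighton, 2003; Zuo, 2026). Minimax duality between exploration and hard instances appears in Lattimore and Szepesvári (2020) and Foster et al. (2021). To our knowledge, the reduction of handoff learning to chasing, its converse, and the resulting rates are new.

## 2 Problem Formulation and Continuation Feedback

### 2.1 Handoff under a budget

Cheap's possible histories form a known finite tree with root $h_0$ and all leaves at depth $H\ge2$. The history $h_1$ includes the task $x$. Cheap generates a path $(h_1,\ldots,h_H)$ from an unknown law $P$. Episodes that finish early are padded.

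A *rule* is a stopping time with values in $\{1,\ldots,H\}$, where $H$ means that Cheap keeps control. We are given a class $\Pi$ of $N$ rules $\tau_\pi$. It includes the two *pure* rules, $\tau\equiv1$ and $\tau\equiv H$.

Stopping at $h$ produces a success and a total cost in $[0,1]$, with unknown means $S(h)$ and $C(h)$. For a function $V$ on histories and a possibly randomized rule $\tau$, write $V(\tau)=\mathbb E V(h_\tau)$ and $V(\pi)=V(\tau_\pi)$.

Given a feasible budget $b$, let $\mathrm{OPT}_b$ be the largest success among mixtures of rules in $\Pi$ with expected cost at most $b$. The loss of an output $\hat\tau$ is

$$
\mathcal L(\hat\tau)=\max\{\mathrm{OPT}_b-S(\hat\tau),\;C(\hat\tau)-b,\;0\}.
$$

### 2.2 One-sided drift and minimax error

Call $V\in[0,1]$ *regular* if, almost surely,

$$
\mathbb E[V(h_{t+1})\mid h_t]\le V(h_t)+1/H\qquad(1\le t<H).
$$

**Assumption 1 (One-sided drift).** $S$ is regular. Either $C$ or $1-C$ is regular, and the learner knows which.

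If Strong maximizes success from every history, Bellman's inequality makes $S$ a supermartingale, hence regular. The extra $1/H$ allows Cheap to help. Regularity of $1-C$ says that one Cheap step saves at most $1/H$ of expected cost. Realized values may jump in either direction. If the drift bound is $L/H$ with $L\ge1$, dividing outcomes by $L$ gives our upper bounds with errors multiplied by $L$.

In each training episode, the learner watches Cheap, chooses online when to stop, and sees the outcome. It finally outputs any randomized rule. Let $\mathcal E_n(\Pi)$ be the infimum of the losses that $n$ episodes can guarantee with probability $3/4$, for every environment satisfying Assumption 1 and every feasible budget.

Define $\mathcal E_n^{\rm sim}(\Pi)$ in the same way for a learner that is told $P$ and may request $n$ outcomes at any adaptively chosen histories. Clearly $\mathcal E_n^{\rm sim}\le\mathcal E_n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

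## 3 Chase-Switch: Forecasts, Estimation, and Deployment

### 3.1 The chasing game

Let $D(h)$ be the set of rules that have stopped at or before $h$. We identify sets with their indicator vectors and write $D_t=D(h_t)$, so $D_0=0$ and $D_H=1$.

For a fully supported distribution $q$ on $\Pi$, inner products and norms are taken in $L^1(q)$ and $L^2(q)$. For $m\ge1$, put

$$
\|f\|_{(m)}=\min_{f=f'+f''}\Big(\|f'\|_1+\frac{\|f''\|_2}{\sqrt m}\Big)
=\max\big\{\langle f,g\rangle:\ |g|\le1,\ \|g\|_2\le m^{-1/2}\big\}.
\tag{1}
$$

The equality is the usual duality for an infimal convolution of norms. The two terms will pay for bias and variance.

A *forecast* assigns to each history a vector $f(h)\in[0,1]^\Pi$, with $f(h)\ge D(h)$ and $f(h_0)=0$. Write $f_t=f(h_t)$ and $\dot f_t=f_t-f_{t-1}$. Define

$$
\mathcal R_m(q)=\min_f\ \max_{\rm paths}\Big[\max_t\|f_t-D_t\|_1+\sum_{t=1}^H\|\dot f_t\|_{(m)}\Big],
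\qquad \mathcal R_m=\sup_q\mathcal R_m(q).
\tag{2}
$$

The forecast must cover the growing set $D_t$ online. It pays for its excess mass and for its movement. The game involves neither $P$ nor the outcomes.

The triangle inequality, the choice $f=D$, and (1) give

$$
m^{-1/2}\le\mathcal R_m\le\min\Big\{1,\sqrt{\min(H,N)/m}\Big\},
\qquad \mathcal R_{am}\le\mathcal R_m\le\sqrt a\,\mathcal R_{am}\quad(a\ge1).
\tag{3}
$$

**Theorem 1 (Minimax error of every class).** *For every class $\Pi$ and every $n\ge\log N$,*

$$
\mathcal R_n\ \lesssim\ \mathcal E_n^{\rm sim}(\Pi)\ \le\ \mathcal E_n(\Pi)\ \lesssim\ \mathcal R_{n/\log N}.
$$

Thus one handoff per episode is nearly as informative as unrestricted access to checkpoints. Appendix B.2 gives the proof.

### 3.2 Estimation from one continuation

Let $Y\in[0,1]$ be an outcome with regular mean $V$. Fix $m\ge1$ and $r\in[m^{-1/2},1]$. Set $\eta=1/(mr)$, so that $\eta\le r$, and let $\lambda=\eta/600$.

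A *design* consists of probabilities $p_t\ge0$ and vectors $f_t^\pm$, all determined by $h_t$, with

$$
\sum_{t=1}^H p_t\le1,\qquad 0\le f_t^-\le D_t\le f_t^+\le1,\qquad f_0^+=0,\quad f_H^-=1.
$$

Put $\beta(y,p)=\min\{|y|,\eta y^2/p\}$ and $\beta(y,0)=|y|$. The design's *penalty* on a path is the vector $B=B^++B^-+B^0$, where

$$
B^\pm=\sum_{t=1}^H\beta(\dot f_t^\pm,p_t),\qquad B^0=\frac2H\sum_{t=1}^H(f_t^+-f_t^-).
$$

When $r\ge\mathcal R_m$, Appendix A.1 constructs for every $q$ a design such that, on every path,

$$
B\le5,\qquad \|B\|_1\lesssim r,\qquad \max_t\|f_t^+-f_t^-\|_1\lesssim r.
\tag{4}
$$

**Algorithm 1 (Chase-Switch).** Start from a fully supported prior $q_1$. In episode $k$, take a design satisfying (4) for $q_k$.

1. With probability $r/2$, let Cheap finish. Set $\widehat B=2B/r$ and $X^\pm=0$.
2. Otherwise set $\widehat B=0$ and draw $u$ uniformly from $[0,1]$. Stop at the first $T$ with $p_1+\cdots+p_T>u$, observe $Y$, and set
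$$
X^\pm=\frac{Y\dot f_T^\pm}{(1-r/2)\,p_T}\,\mathbf 1\{\eta|\dot f_T^\pm|\le p_T\}.
$$
If there is no such $T$, let Cheap finish and set $X^\pm=0$.
3. Put $G=X^+-X^-+2\widehat B$ and update $q_{k+1}\propto q_ke^{\lambda G}$.

Return $\widehat V=n^{-1}\sum_kX_k^-$.

The update moves weight toward rules whose brackets are still wide.

**Theorem 2 (Simultaneous evaluation).** *Let $r\in[\mathcal R_m,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*

$$
|\widehat V(\pi)-V(\pi)|\lesssim r\Big(1+\frac mn\log\frac4{\delta q_1(\pi)}\Big).
$$

Teacher windows can be used to choose $q_1$. The guarantee holds whether or not the teacher is right, and it is strongest for the rules that the teacher favors. Appendix A.2 gives the proof.

### 3.3 Cumulative and discounted risk

Define the *stop dimension*

$$
v=\max_{h_1}\operatorname{VCdim}\{D(h):h\succeq h_1\},
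$$

where $h\succeq h_1$ means that $h$ equals or extends $h_1$. These are subsets of $\Pi$, so the rules play the role of points. The pure rules ensure $v\ge1$.

**Theorem 3 (Horizon-free forecasts).** *For every $m\ge1$,*

$$
\mathcal R_m\lesssim\Big(\frac{v\log^2(3m)}m\Big)^{1/3}.
$$

Now let $u_t\in\mathbb R_+^d$ be observed diagnostics. Put $U_0=0$ and $U_t=\gamma U_{t-1}+u_t$, and consider rules

$$
\tau_\pi=H\wedge\inf\{t\ge1:\ w_\pi(x)^\top U_t\ge\kappa_\pi(x)\}.
\tag{5}
$$

Here $w_\pi(x)\in\mathbb R_+^d$ and $\kappa_\pi(x)\in[0,\infty]$ may depend arbitrarily on the task. The risk is *cumulative* if $\gamma=1$ and *discounted* if $0\le\gamma<1$.

TACIT-Switch is a cumulative rule. Its score is a task-dependent increasing function of $w^\top U_t$, so thresholding the score gives (5).

For cumulative rules, $D_t$ depends only on the task and the current $U_t$ when $t<H$. It is the trace of a homogeneous halfspace on the points $(w_\pi(x),\kappa_\pi(x))\in\mathbb R^{d+1}$, after infinite thresholds are replaced by large finite ones. Adding the set $D_H$ gives $v\le d+2$.

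Let $n^\star$ be the least $n$ for which $\mathcal E_n(\Pi)\le\epsilon$ for every class of at most $N$ rules of the form (5), given $H$, $d$ and $\gamma$.

**Theorem 4 (Accumulation versus forgetting).** *There are universal $\epsilon_0,K_0>0$ such that, for $\epsilon\le\epsilon_0$ and $\min(H,N)\ge K_0$,*

$$
\frac{K\log N}{\epsilon^2\log K}\ \lesssim\ n^\star\ \lesssim\ \frac{K\log N}{\epsilon^2}\,\log^2K,
\qquad
K=\begin{cases}\min\{H,N,d/\epsilon\},&\gamma=1,\\ \min\{H,N\},&\gamma<1,\ d\ge2.\end{cases}
$$

*The lower bounds hold even with a simulator, with success a supermartingale, and with cost a known linear function of the handoff step.*

In particular, take TACIT-Switch with $p$ parameters stored to fixed precision. Its budgeted objective can be solved to error $\epsilon$ with $\widetilde O(dp/\epsilon^3)$ continuations at every horizon. Its statistical model need not be correct.

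There is also a combinatorial criterion for memoryless rules. Suppose each rule stops on first entering its own set of trigger states, and every state sequence is a possible history. Let $k$ be the largest size of a set of rules in which each member has a state that triggers it and no other member.

**Corollary 5 (Memoryless triggers).** *If $\epsilon\le\epsilon_0$ and $\min(H,k)\ge K_0$, the number of episodes needed for such a class lies between constant multiples of $\min(H,k)\,\epsilon^{-2}$ and $k\,\epsilon^{-3}\log^2(k/\epsilon)\log N$.*

Appendices A.3 and B.3 prove these three results.

### 3.4 Learning during deployment

Exploration can also be built into the deployed router. Let $Y_k\in[0,1]$ be the utility received in episode $k$. The environment may change adversarially between episodes, provided each mean $V_k$ is regular under that episode's path law. For example, any convex combination of $S$ and $1-C$ is regular when both are.

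**Theorem 6 (Horizon-free regret).** *For $n\ge2$, there is a learner using at most one handoff per episode with*

$$
\max_{\pi\in\Pi}\mathbb E\sum_{k=1}^n\big(V_k(\pi)-Y_k\big)\lesssim n^{2/3}\big(v\log N\log^2n\big)^{1/3}.
$$

Appendix A.4 gives the proof.

## 4 Conclusion and Limitations

Under one-sided drift, the cost of learning a handoff is set by how well the stopping of the candidate rules can be forecast. Cumulative risk permits good forecasts at every horizon. Discounted risk does not, even with two diagnostics.

Our results are statistical. The algorithm stores a weight for every rule, and we do not claim that its forecasts can be computed efficiently. Theorem 4 is sharp over classes with given $d$ and $N$. For a particular parametric family, such as one with task-independent weights, the product $d\log N$ may be improvable. The budget is met only to within $\epsilon$. We have not tested Assumption 1 on agents. Some such restriction is necessary, since otherwise fixed-step rules already form an $H$-armed bandit. Finally, the lower bounds concern outcome feedback, so a teacher with outside knowledge of Strong could beat them.

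### AI use statement

This paper was written by an AI model. It reports no experiments, and its proofs have not been machine-checked.

## Appendix A. Finite-Sample Upper Bounds

### A.1 From forecasts to designs

Fix $q$ and $r\in[\mathcal R_m,1]$, and let $f$ attain the minimum in (2).

**The late version.** Start with $f_0^-=0$. Set $f_t^-=D_t$ if $t=H$ or $\|D_t-f_{t-1}^-\|_1\ge2r$. Otherwise keep $f_t^-=f_{t-1}^-$. Then $\|D_t-f_t^-\|_1<2r$ for all $t$.

Suppose an update at time $t$ follows one at time $s$, possibly $s=0$, and that $A=D_t\setminus D_s$ has $q(A)\ge2r$. On $A$ we have $f_t=1$ and $f_s=f_s-D_s$. Hence

$$
\langle f_t-f_s,\mathbf 1_A\rangle\ge q(A)-r\ge q(A)/2.
$$

Taking $g=\min\{1,(mq(A))^{-1/2}\}\mathbf 1_A$ in (1) gives

$$
2\|f_t-f_s\|_{(m)}\ge\min\big\{q(A),\sqrt{q(A)/m}\big\}\ge\|\mathbf 1_A\|_{(m)}.
$$

These updates therefore cost at most $2r$ in total. A smaller final update costs at most another $2r$. So $c_t=\|\dot f_t\|_{(m)}+\|\dot f_t^-\|_{(m)}$ sums to at most $5r$. Set $p_t=c_t/(5r)$.

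**The penalty.** Split any vector $y=y'+y''$ optimally in (1). In each coordinate, $|y|\le2|y'|$ or $|y|\le2|y''|$. For $p>0$, this gives $\beta(y,p)\le2|y'|+4\eta(y'')^2/p$, and therefore

$$
\|\beta(y,p)\|_1\le2\|y\|_{(m)}+\frac{4\|y\|_{(m)}^2}{rp}.
\tag{6}
$$

If $p_t=0$, both increments at time $t$ vanish. Consequently $\widetilde B=\sum_t\beta(\dot f_t,p_t)$ and $B^-$ both have $L^1$ norm $O(r)$.

**Capping.** Let $f^+(\pi)$ equal $f(\pi)$ until the first time the running sum defining $\widetilde B(\pi)$ exceeds $1$. From that time on, let it equal $1$. This is determined by the history, and it gives $B^+\le\min\{2,2\widetilde B\}$.

By Markov's inequality, the capped rules have mass $O(r)$ on each path. Hence $\|f_t^+-f_t^-\|_1\lesssim r$ and $\|B^0\|_1\lesssim r$. Finally, $B^0\le2$, and $B^-\le1$ because $f^-$ is monotone. This proves (4). ∎

### A.2 Proof of Theorem 2

Fix an episode and condition on the earlier ones. Vector inequalities are coordinatewise, and a bar denotes expectation over the Cheap path.

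**Brackets.** Write $V_t=V(h_t)$ and $\alpha_t=V_t-\mathbb E[V_{t+1}\mid h_t]$. Regularity gives $\alpha_t\ge-1/H$. Thus $|\alpha_t|\le\alpha_t+2/H$ and $\mathbb E\sum_{t<H}|\alpha_t|\le3$.

For adapted $f$ with $f_0=0$ and $f_H=1$, summation by parts gives

$$
I(f):=\mathbb E\sum_{t=1}^H\dot f_tV_t=\mathbb EV_H+\mathbb E\sum_{t=1}^{H-1}f_t\alpha_t.
\tag{7}
$$

In particular, $I(D)$ is the vector $V=(V(\pi))_{\pi\in\Pi}$. Put $\Lambda=I(f^+)-I(f^-)$ and $\varphi=\Lambda+\bar B$. Equations (4) and (7) yield

$$
\Lambda\ge-\bar B^0/2,\qquad |I(f^\pm)-V|\le\Lambda+\bar B^0,\qquad
0\le\bar B\le2\varphi,\qquad \|\varphi\|_1\lesssim r.
\tag{8}
$$

**Moments.** A step excluded by the indicator in $X^\pm$ contributes at most $|\dot f_t^\pm|$ to the bias. An included step contributes at most $2(\dot f_t^\pm)^2/p_t$ to the second moment. These are the two cases in the definition of $\beta$, so

$$
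|\mathbb EX^\pm-I(f^\pm)|+\tfrac\eta2\,\mathbb E(X^\pm)^2\le\bar B^\pm.
\tag{9}
$$

Also $\mathbb E\widehat B=\bar B$. Since $B\le5$ and $\eta\le r$, we have $\eta\,\mathbb E\widehat B^2\le10\bar B$. Together with (8) and (9), this gives

$$
\varphi\le\mathbb EG\le5\varphi,\qquad \eta\,\mathbb EG^2\le252\varphi,\qquad
|\mathbb EX^--V|+\tfrac\eta2\,\mathbb E(X^-)^2\le\varphi.
$$

We also have $|\eta X^\pm|\le2$ and $|\eta G|\le24$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain

$$
\mathbb Ee^{\lambda G}\le1+6\lambda\varphi,\qquad
\mathbb Ee^{-\lambda G}\le e^{-\lambda\varphi/2},\qquad
\mathbb Ee^{\pm\lambda(X^--V)}\le e^{\lambda\varphi}.
\tag{10}
$$

**Summing over episodes.** Let $\Phi_k=\sum_\pi q_1(\pi)\exp(\lambda\sum_{j\le k}G_j(\pi))$. The first bound in (10), averaged under $q_k$, gives $\mathbb E\Phi_n\le e^{c\lambda rn}$ for a universal $c$. The other bounds give three nonnegative supermartingales for each rule.

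Apply Markov's inequality with failure probability $\delta/4$ to $\Phi_n$, and with failure probability $\delta q_1(\pi)/4$ to each supermartingale. Put $\ell_\pi=\log(4/(\delta q_1(\pi)))$. With probability at least $1-\delta$, every $\pi$ satisfies

$$
\sum_kG_k(\pi)\le crn+\frac{\ell_\pi}\lambda,\qquad
\frac12\sum_k\varphi_k(\pi)\le\sum_kG_k(\pi)+\frac{\ell_\pi}\lambda,
$$

$$
n|\widehat V(\pi)-V(\pi)|\le\sum_k\varphi_k(\pi)+\frac{\ell_\pi}\lambda.
$$

Since $1/\lambda=600mr$, these three inequalities prove the theorem. ∎

### A.3 Proof of Theorem 3

Fix $q$. Put $\rho=m^{-1/2}$ and $\Delta=(v\log^2(3m)/m)^{1/3}$, so that $m\Delta^3\ge1$. By (3), we may assume $\Delta\le1$.

**Steiner points.** Let $\xi$ be standard Gaussian in the Hilbert space $L^2(q)$. For a nonempty finite subset $\mathcal K$ of its unit ball, define

$$
\psi_{\mathcal K}(\xi)=\max_{y\in\mathcal K}\langle\xi,y\rangle,\qquad
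W(\mathcal K)=\mathbb E\psi_{\mathcal K},\qquad
s(\mathcal K)=\mathbb E\nabla\psi_{\mathcal K}=\mathbb E[\xi\psi_{\mathcal K}].
$$

The last equality is Gaussian integration by parts. Note that $W(\mathcal K)\ge0$ and $s(\mathcal K)\in\operatorname{conv}\mathcal K$.

We need a Gaussian form of Lemma 3.2 of Bubeck et al. (2020). If $\mathcal K'\subseteq\mathcal K$ and $\|s(\mathcal K)-s(\mathcal K')\|_2\ge\rho$, then

$$
\|s(\mathcal K)-s(\mathcal K')\|_2\lesssim\sqrt{\log(3m)}\,\big(W(\mathcal K)-W(\mathcal K')\big).
\tag{11}
$$

To prove it, let $\Psi=\psi_{\mathcal K}-\psi_{\mathcal K'}\ge0$ and $\omega=\mathbb E\Psi$. As $\Psi$ is $2$-Lipschitz, the Gaussian Poincaré inequality gives $(\mathbb E\Psi^2)^{1/2}\le\omega+2$. Let $\zeta$ be the component of $\xi$ along any unit vector, and let $a\ge0$. By Cauchy–Schwarz,

$$
\mathbb E[\zeta\Psi]\le a\omega+(\omega+2)\big(\mathbb E(\zeta-a)_+^2\big)^{1/2}\le(a+1)\omega+2e^{-a^2/4}.
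$$

Taking $a=2\sqrt{\log(4/\rho)}$ makes the last term $\rho/2$, which proves (11).

**Blocks.** Start the first block at $t_1=1$. Start block $j+1$ at the first time $t_{j+1}$ with $q(D_{t_{j+1}}\setminus D_{t_j})>\Delta$. There are at most $2/\Delta$ blocks. For $t$ in block $j$, let

$$
\mathcal K_t=\big\{D(h)-D_{t_j}:\ h\succeq h_t,\ \|D(h)-D_{t_j}\|_1\le\Delta\big\},\qquad s_t=s(\mathcal K_t).
$$

Within a block these sets are nonempty and decreasing. Each of their members dominates $D_t-D_{t_j}$. Hence $s_t\ge D_t-D_{t_j}$ and $\|s_t\|_1\le\Delta$.

A class of VC dimension at most $v$ has $L^2(q)$ covering numbers at most $(c/y)^{cv}$ at scale $y\le1$ (Haussler, 1995). Members of $\mathcal K_{t_j}$ have norm at most $\sqrt\Delta$. The entropy integral (Dudley, 1967) therefore gives

$$
W(\mathcal K_{t_j})\lesssim\int_0^{\sqrt\Delta}\sqrt{v\log(e/y)}\,dy\lesssim\sqrt{v\Delta\log(3m)}.
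\tag{12}
$$

**The forecast.** Set $\bar s_t=s_t$ at a block start, and whenever $\|s_t-\bar s_{t-1}\|_2\ge\rho$. Otherwise keep $\bar s_t=\bar s_{t-1}$. Define

$$
f_t=\max\{D_t,\min(1,2\bar s_t)\}.
$$

Its excess mass is at most $2\Delta$. By (11) and (12), the $L^2$ path length $\ell$ of $\bar s$ within a block satisfies $\ell\lesssim\sqrt{v\Delta}\log(3m)$.

Split each increment inside a block by changing $\bar s$ first and $D$ second. The changes in $\bar s$ cost at most $2\rho\ell$ in total.

The changes in $D$ affect only newly stopped rules with $\bar s<1/2$. Consider a run of constant $\bar s$ that ends at time $t'$. Each affected rule is counted once and has $s_{t'}=1$. Their total mass is therefore at most $4\|s_{t'}-\bar s\|_2^2\le4\rho^2$. There are at most $1+\ell/\rho$ runs. Charging these changes in $L^1$ gives

$$
\sum_{t\text{ in block }j,\ t>t_j}\|\dot f_t\|_{(m)}\le6\rho\ell+4\rho^2\lesssim\Delta^2.
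\tag{13}
$$

For block starts, put $t_0=0$ and $\mu_j=q(D_{t_j}\setminus D_{t_{j-1}})$. The excess bound gives

$$
\|\dot f_{t_j}\|_2^2\le\|\dot f_{t_j}\|_1\le\mu_j+4\Delta.
\tag{14}
$$

Since $\sum_j\mu_j\le1$, Cauchy–Schwarz bounds the total cost of the starts by $\rho\sqrt{18/\Delta}\lesssim\Delta$. Adding (13) over the blocks gives $\mathcal R_m(q)\lesssim\Delta$. ∎

### A.4 Proof of Theorem 6

Take $m=n/\log N$ and $r=\Delta$. The claim is trivial if $m<1$ or $\Delta>1$. We construct a design whose handoff distribution stays close to that of a rule drawn from $q$.

Use the forecast and blocks of Appendix A.3. Set $f_t^-=D_{t_j}$ in block $j$, except that $f_H^-=1$.

Away from block starts, let $\tilde p_t=\|\dot f_t\|_{(m)}/(c_1\Delta)$. By (13), a large universal $c_1$ makes these sum to at most $\Delta/2$ per block. At a start, choose $\tilde p_{t_j}$ so that

$$
\sum_{t\le t_j}\tilde p_t=q(D_{t_j})+\Delta.
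$$

Since $\mu_j>\Delta$ for $j\ge2$, every $j$ has $\tilde p_{t_j}\ge(\mu_j+\Delta)/4$. Put $p_t=\tilde p_t/(1+2\Delta)$. These probabilities sum to at most $1$.

By (6) and (13), the penalties of $f$ away from starts total $O(\Delta)$ in $L^1$. By (14), each start contributes $O(\eta)$ for both $f$ and $f^-$. The starts therefore total $O(\eta/\Delta)=O(\Delta)$. An additional jump of $f^-$ at $H$ contributes at most $\Delta$. Capping $f$ as in Appendix A.1 now gives (4).

Given the path, the probability of having stopped by time $t$ is within $O(r)$ of $q(D_t)$. By (7), the episode's expected utility is at least $\langle V,1\rangle-O(r)$.

Run Algorithm 1 from the uniform prior, with $G$ replaced by $G'=X^++\widehat B$. Equation (7) gives $I(f^+)\ge V-\bar B^0/2$. Together with (8) and (9), this shows

$$
V\le\mathbb EG'\le V+3\varphi,\qquad \lambda\,\mathbb E(G')^2\le\varphi,\qquad |\lambda G'|\le1.
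$$

The exponential-weights potential gives, for every $\pi$,

$$
\sum_kG'_k(\pi)\le\frac{\log N}\lambda+\sum_k\big\langle G'_k+\lambda(G'_k)^2,1\big\rangle_{q_k}.
$$

All the moment bounds hold conditionally on the past, so they allow changing environments. Taking expectations bounds the regret by $O(mr\log N+nr)=O(n\Delta)$. ∎

## Appendix B. Matching Lower Bounds

### B.1 Hidden improvements

A $(\Gamma,m)$-*family* consists of a path law $P$, a distribution $q$ on rules, and functions $Z\in[0,1]$ and $g_\pi\in[-1,1]$ on histories, such that:

1. $Z$ and $Z+g_\pi$ are supermartingales for each $\pi$ in the support of $q$;
2. $g_\pi(\tau_\pi)=\Gamma$ for each such $\pi$;
3. $\mathbb E_{\pi\sim q}\,g_\pi(h)^2\le1/m$ at every history $h$.

Its $J$-*fold version* has $J$ equally likely, observed task types, each with a copy of the tree and of $P$. The class contains the pure rules. It also contains every rule $(\pi_1,\ldots,\pi_J)$ that follows $\pi_j\in\operatorname{supp}q$ on type $j$.

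**Lemma 7.** *Suppose $\Gamma\sqrt m\ge2^{11}$, and that either $J=1$ or every $g_\pi\le2\Gamma$. Put $\theta=1/256$. If $n\le Jm/256$, then the $J$-fold version has $\mathcal E_n^{\rm sim}\ge\theta\Gamma/40$.*

*Proof.* Draw $\pi_1,\ldots,\pi_J$ independently from $q$. Let the cost be the known function $C=(2+Z)/5$. On type $j$, let success be Bernoulli with mean $S=C+\theta g_{\pi_j}/5$. Both means are supermartingales with values in $[1/5,4/5]$. Set $b$ halfway between the costs of the two pure rules.

By condition 3, any randomized rule $\sigma$ chosen independently of $\pi$ satisfies

$$
\mathbb E_{\pi\sim q}|g_\pi(\sigma)|\le m^{-1/2}.
\tag{15}
$$

Let $A_j=\{g_{\pi_j}(\hat\tau)>\Gamma/8\}$, where $\hat\tau$ is evaluated on type $j$. Let $n_j$ count the queries of that type. Abort the learner just before a query that would make $n_j>m$. Compare the resulting experiment with the null experiment in which $g_{\pi_j}$ is replaced by zero.

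Under the null, the transcript is independent of $\pi_j$. A type-$j$ query at $h$ has Bernoulli divergence at most $\theta^2g_{\pi_j}(h)^2/4$. By the chain rule and condition 3, the divergence from the null joint law to the true one is at most $\theta^2/4$. Pinsker's inequality and (15) give

$$
\Pr(A_j,\ n_j\le m)\le\frac8{\Gamma\sqrt m}+\theta\le\frac2{256}.
$$

Also $J^{-1}\sum_j\Pr(n_j>m)\le n/(Jm)\le1/256$. Therefore $J^{-1}\sum_j\Pr(A_j)\le1/64$.

Define

$$
\Xi=\frac1J\sum_j\Big(2\Gamma\mathbf 1_{A_j}+|g_{\pi_j}(\tau\equiv1)|+|g_{\pi_j}(\tau\equiv H)|\Big).
$$

By (15), $\mathbb E\Xi\le\Gamma/16$.

By optional stopping, the cost of $(\pi_1,\ldots,\pi_J)$ lies between the pure costs. Mixing this rule with one pure rule gives cost exactly $b$, with weight at least $1/2$ on the former. Using this mixture to bound $\mathrm{OPT}_b$ gives

$$
2\mathcal L(\hat\tau)\ge(\mathrm{OPT}_b-b)-\big(S(\hat\tau)-C(\hat\tau)\big),
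\qquad\text{hence}\qquad
2\mathcal L(\hat\tau)\ge\frac\theta5\Big(\frac{3\Gamma}8-\Xi\Big).
$$

On $A_j$, the second inequality uses $g_{\pi_j}\le2\Gamma$. When $J=1$, it holds trivially on $A_1$, because its right side is negative.

With probability at least $1/2$ we have $\Xi\le\Gamma/8$, and then $\mathcal L(\hat\tau)\ge\theta\Gamma/40$. The same probability bound holds in at least one fixed environment. ∎

### B.2 Proof of Theorem 1

**Upper bound.** Apply Theorem 2 to success and to the regular one of $C$ and $1-C$. Give each $\lfloor n/2\rfloor$ episodes, a uniform prior and $\delta=1/8$. Take $m=\lfloor n/2\rfloor/\log(32N)$ and $r=\mathcal R_m$. If $m<1$, the claim is trivial by (3).

Otherwise, with probability at least $3/4$, all estimates are accurate to a known $\varepsilon\lesssim\mathcal R_{n/\log N}$. Maximize $\widehat S$ over mixtures subject to $\widehat C\le b+\varepsilon$. The true optimum is feasible for this program, so the loss is at most $2\varepsilon$.

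**A hard family from the game.** Fix a fully supported $q$. Put $m=256n$ and $R=\mathcal R_m(q)$.

Write $f=D+y$, where $y\ge0$ vanishes at the root and at the leaves. We may drop the constraint $f\le1$, since clipping at $1$ increases neither term of (2). By (1), the objective in (2) is the maximum of

$$
\langle y(h_{t^*}),1\rangle+\sum_{t=1}^H\langle\dot f_t,\tilde g_t\rangle
$$

over a path, a time $t^*\in\{1,\ldots,H\}$, and vectors $\tilde g_t$ with $|\tilde g_t|\le1$ and $\|\tilde g_t\|_2\le m^{-1/2}$.

These form a compact family of affine functions of $y$. The minimax theorem therefore gives a joint law of the path, $t^*$ and $(\tilde g_t)$ under which the expectation is at least $R$ for every $y\ge0$.

Let $P$ be the marginal law of the path. For $h$ at depth $t$, define

$$
g(h)=\mathbb E[\tilde g_t\mid h_t=h],\qquad Z(h)=\Pr(t^*\ge t\mid h_t=h).
$$

Set both to zero at histories of probability zero. By convexity, $|g|\le1$ and $\|g(h)\|_2^2\le1/m$.

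The expectation is bounded below as $y$ ranges over the nonnegative orthant. So the coefficient of each $y(h)(\pi)$ is nonnegative. For $1\le t<H$ and $P(h)>0$, this says

$$
\mathbb E[g_\pi(h_{t+1})\mid h]-g_\pi(h)\le\Pr(t^*=t\mid h)=Z(h)-\mathbb E[Z(h_{t+1})\mid h].
$$

Thus $Z$ and every $Z+g_\pi$ are supermartingales. Taking $y=0$ shows that $\Gamma_\pi=g_\pi(\tau_\pi)$ has $q$-mean at least $R$.

It remains to equalize these gains. Put $\Gamma=R/2$ and

$$
q'(\pi)\propto q(\pi)\Gamma_\pi\mathbf 1\{\Gamma_\pi\ge\Gamma\},\qquad g'_\pi=\frac\Gamma{\Gamma_\pi}\,g_\pi\quad\text{on }\operatorname{supp}q'.
$$

The normalizing constant of $q'$ is at least $\Gamma$, so

$$
\mathbb E_{q'}\,g'_\pi(h)^2\le\mathbb E_q\Big[\frac\Gamma{\Gamma_\pi}\,g_\pi(h)^2\,\mathbf 1\{\Gamma_\pi\ge\Gamma\}\Big]\le\frac1m.
$$

Each $Z+g'_\pi$ is a convex combination of $Z$ and $Z+g_\pi$. We have obtained a $(\Gamma,m)$-family.

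If $\Gamma\sqrt m\ge2^{11}$, Lemma 7 with $J=1$ gives $\mathcal E_n^{\rm sim}\gtrsim R\gtrsim\mathcal R_n(q)$.

**The remaining case.** Otherwise $\mathcal R_n(q)\lesssim n^{-1/2}$, and a two-point argument suffices. Fix a deterministic path and take $b=1/4$. Stopping at time $1$ succeeds and has a Bernoulli cost with mean $z\in\{1/2,\ 1/2+1/(8\sqrt n)\}$. Stopping later has zero success and zero cost.

A rule that stops at time $1$ with probability $a$ has loss at least $|a-1/(4z)|/2$. The two optimal values of $a$ differ by order $n^{-1/2}$, while the two experiments have divergence at most $1/15$. Pinsker's inequality gives $\mathcal E_n^{\rm sim}\gtrsim n^{-1/2}$.

In both cases $\mathcal E_n^{\rm sim}\gtrsim\mathcal R_n(q)$. Taking the supremum over $q$ completes the proof. ∎

### B.3 Proofs of Theorem 4 and Corollary 5

The upper bounds in Theorem 4 follow from Theorem 1, using (3) and, for cumulative rules, Theorem 3 with $v\le d+2$.

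For Corollary 5, every stop set before time $H$ is a union of the sets triggered by single states. If such unions shatter a set of rules, each member is isolated by some state. Hence $v\le k+1$, and the upper bound follows in the same way.

**A family with random stopping order.** Take $\Gamma=80\epsilon/\theta$, so that the conclusion of Lemma 7 reads $\mathcal E_n^{\rm sim}\ge2\epsilon$. Choose positive integers $a,L$ with $aL\le H/2$ and $16\Gamma L\le1$.

Divide the initial steps into $L$ blocks of length $M=\lfloor(H-1)/L\rfloor$. Then $M\ge a$ and $ML\ge H/4$. In block $l$, the rules $(1,l),\ldots,(a,l)$ stop at distinct, uniformly random positions, independently across blocks. The history reveals only the stops so far.

Let $q$ be uniform on these rules, and let $Z(h_t)=1-t/H$. Set $g_\pi(h_t)=\Gamma M/\lceil M/2\rceil$ if $\pi$ stops at $t$ and $t$ is among the first $\lceil M/2\rceil$ positions of its block. Set $g_\pi(h_t)=0$ otherwise. Then $0\le g_\pi\le2\Gamma$ and $g_\pi(\tau_\pi)=\Gamma$.

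At each of those positions, the conditional probability that $\pi$ stops is at most $2/M$. The upward drift of $g_\pi$ is therefore at most $4\Gamma/M\le1/H$, so $Z+g_\pi$ is a supermartingale. At most one $g_\pi$ is nonzero at any history. This is a $(\Gamma,m)$-family with $m=aL/(4\Gamma^2)$.

Once $aL$ exceeds a universal constant, Lemma 7 shows that loss $\epsilon$ requires

$$
n\gtrsim JaL/\epsilon^2.
\tag{16}
$$

The cost in that lemma is now $(3-t/H)/5$. It is linear in the handoff step, and both $C$ and $1-C$ are regular. It remains to realize the family within each class.

**Cumulative risk.** Take

$$
a=\min\{d,\lfloor K/2\rfloor\},\qquad L=\min\{\lfloor1/(16\Gamma)\rfloor,\lfloor K/(2a)\rfloor\}.
$$

Then $K\lesssim aL\le K/2$. Let diagnostic $i$ equal $1$ at the positions assigned to the rules $(i,l)$, and $0$ elsewhere. Rule $(i,l)$ is (5) with $w=e_i$ and $\kappa=l$.

Take $J=\lfloor\log N/\log K\rfloor$. The $J$-fold class has $(aL)^J+2\le N$ rules, and (16) is the claimed bound.

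**Discounted risk.** Take $L=1$, $a=\lfloor K/2\rfloor$ and the same formula for $J$. Choose distinct Euclidean unit vectors $w_1,\ldots,w_{a+1}$ in the open positive quadrant, close enough that $w_i\ge\gamma w_j$ coordinatewise for all $i,j$. This is possible for every $\gamma<1$.

Rule $i$ has weight $w_i$ and threshold $1$. Set $U_t=w_i$ at the position assigned to rule $i$, and $U_t=w_{a+1}$ at every other step. The diagnostics $u_t=U_t-\gamma U_{t-1}$ are nonnegative. Since $w_i^\top w_j\ge1$ only when $i=j$, each rule stops exactly at its assigned position. Equation (16) gives the claimed bound.

**Memoryless triggers.** Take $J=L=1$ and $a=\lfloor\min(H,k)/2\rfloor$. Choose $a+1$ rules with private trigger states. For $i\le a$, present the private state of rule $i$ at its assigned position. Present the private state of rule $a+1$ at all other steps. Equation (16) gives the lower bound in Corollary 5. ∎
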